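# How Small Can the Pieces Be? Recovering Discrete Causal Models from Piecemeal Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayo-Wilson [2019] shows that the conditional independence facts revealed by small experiments can leave a causal graph underdetermined. An experiment, however, reveals a whole table of probabilities. I ask how small experiments can be if their tables are to determine an entire causal model, including every mechanism. For $n$ variables with $q$ values each, I give the exact answer as an integer recursion. With binary variables, observational studies must measure all $n$ variables at once, experiments that manipulate one variable need about $n/2$, and unrestricted experiments need $\alpha n+c\ln n+O(1)$, where $\alpha\approx0.1893$ and $c\approx0.587$. Smaller experiments determine no positive model, while experiments of this size determine almost every model on a complete graph. The fraction $\alpha$ is also the threshold for almost all directed acyclic graphs. If faithfulness is assumed in the experiments performed, their threshold falls to about $0.1505$.

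## Introduction

Imagine an epidemiologist who studies sixteen binary risk factors and outcomes, but who can record only five of them for any one patient. She wants to know how the last outcome depends on the other fifteen variables jointly. She has no reason to think that their effects add, or that most of them are irrelevant. It seems that she must give up, since none of her studies will display an interaction among more than five variables.

If her studies are observational, she must indeed give up. Suppose, though, that she may randomize some of the five variables she records. Then, if her variables are all directly connected and no numerical coincidence occurs, her studies determine the causal graph, the full joint distribution, and the result of every larger experiment. With seventeen variables they would never suffice, so long as every combination of values can occur.

This paper explains where such numbers come from. Mayo-Wilson [2011, 2014, 2019] investigates what is lost when a large study is replaced by many small ones. I use his description of piecemeal experiments to ask a different question: *what is the smallest size of experiment at which nothing need be lost?*

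Section one fixes the setting. In section two, Theorem 1 answers the question exactly, and Theorem 2 shows that the same size is needed to settle the presence of a single edge. Theorems 3 and 4 describe how the answer grows with the number of variables. In section three, I turn to incomplete graphs, and Theorem 6 gives the thresholds for almost all graphs, with and without faithfulness. The proofs are collected in the appendix.

Some earlier work should be distinguished from mine. Triantafillou and Tsamardinos [2015] combine independence facts from overlapping experiments. Kocaoglu [2023] studies small conditioning sets, and Mazaheri et al. [2026] study small interventions. For linear models, Hyttinen et al. [2012] give conditions under which overlapping experiments determine all coefficients. For discrete models, Mayo-Wilson [2019, Theorems 9 and 12] shows by example that marginal distributions carry more information than their independence facts, but does not quantify the gain.

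The idea of solving linear equations for an unobserved probability table is also not new [Kuroki and Pearl, 2014; Lee and Bareinboim, 2021]. The closest work I know is that of Garrido Mejia et al. [2024, Section 3]. They propose recovering the mechanism of a binary effect from two-variable observational and experimental tables, given the joint distribution of its binary causes. By counting equations, they conclude that four causes can be handled. But the equations are dependent. Lemma 4 below shows that, without latent variables, at most ten of their sixteen are independent, and that the limit is two causes. My main technical contribution is the exact generic rank of such systems, for any number of variables and any size of experiment.

## 1 Preliminaries

### 1.1 Models

Throughout, $X_1,\dots,X_n$ are causally sufficient and take values in $Q=\{0,\dots,q-1\}$, where $q\ge2$ is fixed. A **model** assigns to each $X_i$ a **mechanism** $\theta_i(\cdot\mid x)$, which is a distribution on $Q$ for each setting $x$ of the other variables. The **graph** of the model has an edge $h\to i$ when $\theta_i$ varies with $x_h$. It is required to be a directed acyclic graph (DAG). A **causal order** lists parents before children. A model is **positive** if all the numbers $\theta_i(s\mid x)$ are positive.

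For a DAG $G$, let $\Theta(G)$ be the set of positive models whose mechanisms depend only on parents in $G$. This is a product of open simplices, and "almost every model on $G$" refers to Lebesgue measure on it. Almost every model on $G$ has graph $G$. Almost every one is also **faithful**: its conditional independences are exactly the d-separations of $G$ [Meek, 1995].

### 1.2 Experiments

Following Mayo-Wilson [2019], an **experiment** is a pair $\langle\mathcal E,\mathcal U\rangle$ with $\mathcal E\subseteq\mathcal U$. The variables in $\mathcal U$ are measured, and those in $\mathcal E$ are also manipulated. It is a **$k,j$-experiment** if $|\mathcal U|\le k$ and $|\mathcal E|\le j$. Observational studies are included as the case $\mathcal E=\emptyset$. The **table** of the experiment lists the numbers

$$\Pr(a_{\mathcal U\setminus\mathcal E}\mid do(a_{\mathcal E}))=\sum_{x:\,x_{\mathcal U}=a}\ \prod_{i\notin\mathcal E}\theta_i(x_i\mid x),\qquad a\in Q^{\mathcal U}.$$

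Call a model **$k,j$-determined** if no other model has the same tables in all $k,j$-experiments. The rival may have any acyclic graph, and it need be neither positive nor faithful.

Let $G\|\mathcal E$ be $G$ with the edges into $\mathcal E$ deleted. Write $G\equiv_{k,j}H$ if, in every $k,j$-experiment, $G\|\mathcal E$ and $H\|\mathcal E$ have the same d-separations among the measured variables. I will need the following result.

**Path Lemma** [Mayo-Wilson, 2019, Lemma 2]. *Let $2\le k<n$. Suppose that $G$ has $k-1$ internally disjoint directed paths from $u$ to $v$, and that $H$ results from adding the missing edge $u\to v$. Then $G\equiv_{k,j}H$ for all $j$.*

## 2 Recovering a Model from Its Pieces

### 2.1 An Example

In Mayo-Wilson's central example, fast food $F$ affects heart disease $D$ through two mediators, arterial plaque and arterial rigidity. Write $M$ for the pair of mediators. By the Path Lemma, no independence fact from a three-variable experiment reveals whether there is also an edge $F\to D$.

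Suppose that the variables are binary, and let $\theta(f,y)$ be the chance of disease when $F=f$ and $M=y$. Measure $M$ and $D$ twice, first passively and then while manipulating $M$. The first study averages $\theta(f,y)$ with weights $\Pr(f\mid y)$, and the second with weights $\Pr(f)$. Hence

$$\Pr(D=1\mid y)-\Pr(D=1\mid do(y))=\big[\Pr(F=1\mid y)-\Pr(F=1)\big]\,\big[\theta(1,y)-\theta(0,y)\big].$$

A third study, of $F$ and $M$, supplies the first factor, which is almost never zero. So the direct effect can be calculated.

Comparing observation with manipulation is a familiar way to detect confounding [see Kocaoglu et al., 2019]. What matters here is that manipulation *reweights the variables that are not measured*. Every reweighting yields a linear equation for the unknown mechanism. The difficulty is to say how many of these equations are independent.

### 2.2 The Smallest Sufficient Experiments

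Set $r_m(l,j)=0$ if $l<0$ or $j<0$. For $l,j\ge0$, set $r_0(l,j)=1$ and

$$r_{m+1}(l,j)=\min\big\{q^{m+1},\ r_m(l,j)+(q-1)\,r_m(l-1,j)+q\,r_m(l-1,j-1)\big\}.\tag{1}$$

Informally, $r_m(l,j)$ counts the independent equations for a mechanism with $m$ potential causes, of which $l$ may be measured and $j$ manipulated. The three summands correspond to ignoring, observing and manipulating the latest cause.

**Theorem 1.** *Let $n\ge2$ and $k,j\ge1$. If $r_{n-1}(k-1,j)=q^{n-1}$, then almost every model on a complete DAG with $n$ vertices is $k,j$-determined. Otherwise, no positive model on $n$ variables, whatever its graph, is $k,j$-determined.*

Let $K_j(n)$ be the least $k$ that satisfies the equation, and write $K(n)$ when $j$ is unrestricted. The negative half of the proof also covers $j=0$, where it shows that no $k<n$ determines even the joint distribution. For binary variables, the largest numbers of variables that can be handled are as follows.

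| Variables measured at once | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| No manipulation (joint distribution only) | 2 | 3 | 4 | 5 |
| One manipulated variable | 3 | 6 | 9 | 12 |
| Unrestricted manipulation | 3 | 7 | 11 | 16 |

One might suspect that Theorem 1 concerns only numerical detail, and that questions about the graph behave differently. Let $G^-$ be the complete DAG with the edge from its first vertex to its last removed. By the Path Lemma, independence facts cannot detect the removal unless $k=n$.

**Theorem 2.** *Let $n\ge3$ and $j\ge1$. If $k\ge K_j(n)$, then almost every model on $G^-$ is $k,j$-determined. If $k<K_j(n)$, then almost every model on $G^-$ shares its $k,j$-tables with a positive, faithful model whose graph is complete.*

How quickly does $K(n)$ grow? Define

$$\Phi(\sigma)=-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)+\sigma\ln(2q-1).$$

This function increases from $0$ to $\ln 2q$ on $[0,1-\frac1{2q}]$. Let $\alpha$ be the solution of $\Phi(\alpha)=\ln q$ in that interval, and put $\lambda=\ln\frac{(2q-1)(1-\alpha)}{\alpha}>0$.

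**Theorem 3.** $\displaystyle K(n)=\alpha n+\frac{3}{2\lambda}\ln n+O(1).$

For binary variables, $\alpha\approx0.1893$. Linden and Wootters [2002] met the same constant when counting parameters to bound from below the size of the marginals needed to determine a quantum state. In the present problem, simple counting amounts to dropping the minimum in (1). That gives the right linear term but only a third of the logarithmic term. The factor $3/2$ is the one Bramson [1978] discovered for branching Brownian motion, and the proof compares (1) with a branching random walk.

Manipulating many variables at once is difficult, so it is worth knowing how much of the gain survives when $j$ is small. For a probability vector $\pi=(\pi_0,\pi_1,\pi_2)$ and $\beta\ge0$, let

$$F(\pi)=-\sum_h\pi_h\ln\pi_h+\pi_1\ln(q-1)+\pi_2\ln q,$$

$$\kappa(\beta)=\min\{\pi_1+\pi_2:\ \pi_2\le\beta,\ F(\pi)\ge\ln q\}.$$

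**Theorem 4.** *If $j=j(n)\ge1$ and $j/n\to\beta$, then $K_j(n)/n\to\kappa(\beta)$. Moreover, $\kappa(0)=1-1/q$ and $K_1(n)\le\lceil(1-1/q)(n-2)\rceil+2$.*

Thus, with binary variables, one manipulated variable per experiment halves the number that must be measured. To lower that fraction further, one must manipulate a positive fraction of all the variables.

## 3 Other Graphs

### 3.1 Cliques

The gain depends on causal connections among the causes. If $X_1,\dots,X_{n-1}$ are independent causes of $X_n$, then manipulating them reweights nothing, and no $k<n$ determines the model. But the graph can be far from complete.

**Theorem 5.** *There is a constant $C=C(q)$ with the following property. If the vertices of $G$ can be partitioned into $t$ cliques and $k\ge\alpha n+Ct\ln(1+n/t)$, then almost every model on $G$ is $k,k$-determined.*

So every graph that can be covered by $o(n)$ cliques attains the optimal fraction $\alpha$.

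### 3.2 Typical Graphs and Faithfulness

Most work on causal discovery excludes unfaithful rivals. How much does that exclusion save? Call a model with graph $G$ **$k$-faithful** if the following holds in each $k,k$-experiment: any conditional independence among the measured variables that holds under all independent randomizations of $\mathcal E$ is a d-separation in $G\|\mathcal E$. This imposes faithfulness on just those experiments that can be performed. Almost every model on $G$ is $k$-faithful, by Meek's theorem applied to each $G\|\mathcal E$.

Let $\gamma\in(0,\alpha)$ solve $\Phi(\gamma)=(1-\gamma)\ln q$. Since $\Phi(1/2)>\frac12\ln q$, we have $\gamma<1/2$. For binary variables, $\gamma\approx0.1505$.

**Theorem 6.** *Fix $0<\sigma\le1$, and let $k=\lfloor\sigma n\rfloor$. The following statements hold for a proportion of the DAGs $G$ on $n$ labelled vertices that tends to one.*

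1. *If $\sigma>\alpha$, almost every model on $G$ is $k,k$-determined. If $\sigma<\alpha$, every positive model with graph $G$ shares its $k,k$-tables with a positive model that has $(1/2-o(1))n$ more edges.*
2. *If $\sigma>\gamma$, almost every model on $G$ is the only $k$-faithful model with its $k,k$-tables. If $\sigma<\gamma$, every positive $k$-faithful model with graph $G$ shares its $k,k$-tables with a positive $k$-faithful model that has $(1/2-\gamma-o(1))n$ more edges.*

The second threshold arises from a division of labor. Independence facts exclude the false edges between variables that are close in the causal order. This leaves fewer unknowns, and the linear equations then exclude the remaining false edges.

## 4 Conclusions and Future Work

Small experiments can contain all the information in a large one, even when causes interact arbitrarily. The least size at which this happens is given by (1). It is linear in the number of variables, but for binary variables it is asymptotically less than a fifth of them.

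I close with three questions. First, my theorems concern exact probabilities, and they use exponentially many experiments. The equations may be badly conditioned. How much data is needed near the threshold, and does a modest increase in $k$ reduce it sharply? Second, is there an exact formula like (1) for each individual DAG? Third, what is the threshold when some variables cannot be manipulated, or when causal sufficiency fails?

## Appendix

## 5 The Linear Equations

### 5.1 Notation and Definitions

Write $[m]=\{1,\dots,m\}$. Fix a positive model with causal order $1,\dots,n$, and let $p_m(x)=\prod_{i\le m}\theta_i(x_i\mid x)$ for $x\in Q^m$. For $\mathcal E\subseteq\mathcal T\subseteq[m]$ and $a\in Q^{\mathcal T}$, define

$$\phi_{\mathcal T,\mathcal E,a}(x)=\frac{\mathbf 1[x_{\mathcal T}=a]}{\prod_{i\in\mathcal E}\theta_i(x_i\mid x)}.$$

Let $R_m(l,j)$ be the span of these functions with $|\mathcal T|\le l$ and $|\mathcal E|\le j$. Orthogonality refers to the standard inner product on functions on $Q^m$.

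A matrix whose entries are rational functions of the parameters has its maximal rank almost everywhere. Consequently, an equality between two such ranks either holds almost everywhere or fails almost everywhere. I call such an equality a *rank condition*.

**Lemma 1.**

*(a) Suppose that $\theta'$ has the same $k,j$-tables as $\theta$, has causal order $1,\dots,n$, and has the same first $m$ mechanisms. Then for each $s\in Q$, the difference $g=\theta'_{m+1}(s\mid\cdot)-\theta_{m+1}(s\mid\cdot)$ satisfies $p_mg\perp R_m(k-1,j)$.*

*(b) Suppose that $p_{n-1}g\perp R_{n-1}(k-1,j)$. For small $\varepsilon$, adding $\varepsilon g$ to $\theta_n(1\mid\cdot)$ and subtracting it from $\theta_n(0\mid\cdot)$ gives a positive model with the same $k,j$-tables.*

**Proof:** Consider an experiment whose last measured variable is $X_{m+1}$. Later variables are not manipulated, and they sum out. If $X_{m+1}$ is manipulated, the table does not involve $\theta_{m+1}$. Otherwise, write $\mathcal U=\mathcal T\cup\{m+1\}$. The entries of the table are

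$$\sum_{x\in Q^m}p_m(x)\,\theta_{m+1}(s\mid x)\,\phi_{\mathcal T,\mathcal E,a}(x).$$

Both claims follow. □

The next lemma is a distributional version of Theorem 4 in Mayo-Wilson [2019].

**Lemma 2.** *For almost every model on $G$, every causal order of a model with the same $2,1$-tables is a causal order of $G$.*

**Proof:** Let $u\to v$ be an edge of $G$. The difference $\Pr(X_v=1\mid do(X_u=1))-\Pr(X_v=1\mid do(X_u=0))$ is a polynomial on $\Theta(G)$. It is not identically zero, since $\theta_v$ may be chosen to depend on $x_u$ alone. Wherever it is nonzero, $u$ is an ancestor of $v$ in every model with the same tables. □

### 5.2 The Rank

Put $u_m=r_m/q^m$. Then (1) becomes

$$u_{m+1}(l,j)=\min\Big\{1,\ \tfrac1q u_m(l,j)+\tfrac{q-1}q u_m(l-1,j)+u_m(l-1,j-1)\Big\}.\tag{2}$$

**Lemma 3.**

*(a) $u_m(l,j)$ is nondecreasing in $l$ and $j$, and nonincreasing in $m$.*

*(b) If $(q-1)r_m(l-1,j)+q\,r_m(l-1,j-1)\ge(q-1)q^m$, then $r_m(l,j)=q^m$.*

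*(c) $u_{m+1}(l+1,j+1)\ge\min\{1,2u_m(l,j)\}$.*

**Proof:** Monotonicity in $l$ and $j$ follows by induction. Also $u_1\le u_0$, and the map $u_m\mapsto u_{m+1}$ preserves order and does not depend on $m$. This proves (a). Under the hypothesis of (b), if $u_m(l,j)<1$, then $u_{m+1}(l,j)\ge\frac1qu_m(l,j)+\frac{q-1}q>u_m(l,j)$, contrary to (a). Part (c) follows from (a), as the coefficients in (2) sum to two. □

**Lemma 4.** *Every positive model satisfies $\dim R_m(l,j)\le r_m(l,j)$. Equality holds for almost every model on the complete DAG.*

**Proof:** The claim is clear if $m=0$, $l<0$ or $j<0$. For the step from $m$ to $m+1$, let $N=q^m$ and $t_s=\theta_{m+1}(s\mid\cdot)$, and put

$$A=R_m(l,j),\qquad B=R_m(l-1,j),\qquad C=R_m(l-1,j-1).$$

These spaces do not depend on $t$. Regard a function on $Q^{m+1}$ as a $q$-tuple of functions on $Q^m$. Sorting the functions $\phi$ by the role of $X_{m+1}$ gives

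$$R_{m+1}(l,j)=\{(a+b_s+c_s/t_s)_{s\in Q}:\ a\in A,\ b_s\in B,\ c_s\in C\}.$$

Since $B\subseteq A$, we may require $b_0=0$. Let $W$ be the space of pairs $(b,c)\in B^q\times C^q$ with $b_0=0$. Its dimension is $d=(q-1)\dim B+q\dim C$. Thus

$$\dim R_{m+1}(l,j)\le\min\{qN,\ \dim A+d\},$$

which proves the inequality.

For equality, define $\Psi:W\to\mathbb R^{(q-1)N}$ by

$$\Psi(b,c)=(b_s+c_s/t_s-c_0/t_0)_{s\ne0}.$$

Subtracting component $0$ from the other components maps $R_{m+1}(l,j)$ onto the image of $\Psi$, and it annihilates the copy of $A$. Hence

$$\dim R_{m+1}(l,j)\ge\dim A+\operatorname{rank}\Psi.\tag{3}$$

I claim that $\Psi$ is almost everywhere injective or almost everywhere surjective. Injectivity is a rank condition, so suppose that it fails almost everywhere.

*Step 1: almost everywhere, the kernel has an element with every $c_s(x)$ nonzero.* For each pair $(s,x)$, consider the statement that $c_s(x)=0$ throughout $\ker\Psi$. This is a rank condition. The tuples $c$ that occur in the kernel are exactly those members of $C^q$ for which

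$$c_s/t_s-c_{s'}/t_{s'}\in B\quad\text{for all }s,s'.$$

This description is preserved when the values of the variables are relabelled. Relabellings act on the parameter space by measure-preserving bijections, and they act transitively on the pairs $(s,x)$. So either all these statements hold almost everywhere, or all fail almost everywhere. The former is impossible, since a kernel element with $c=0$ also has $b=0$. Therefore, almost everywhere, the kernel elements with every $c_s(x)\ne0$ form the complement of finitely many hyperplanes in the kernel.

*Step 2: a dimension count.* Let $\rho$ be the almost-everywhere rank of $\Psi$. By Fubini's theorem, we can fix the first $m$ mechanisms so that, for almost every $t$, the rank is $\rho$ and Step 1 applies. Consider the semialgebraic set

$$I=\{(t,b,c):\ (b,c)\in W,\ \Psi_t(b,c)=0,\ c_s(x)\ne0\text{ for all }s,x\}.$$

The mechanism $t$ ranges over a set of dimension $(q-1)N$, and the fibre over almost every $t$ has dimension $d-\rho$. So $\dim I\ge(q-1)N+d-\rho$.

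Now fix $(b,c)$ instead. If $(t,b,c)\in I$, then for each $x$ the numbers $b_s(x)+c_s(x)/t_s(x)$ have a common value $\mu$. Consequently,

$$t_s(x)=\frac{c_s(x)}{\mu-b_s(x)}\qquad\text{and}\qquad\sum_s\frac{c_s(x)}{\mu-b_s(x)}=1.$$

The sum is a rational function of $\mu$ that vanishes at infinity, so the last equation has finitely many solutions. The projection $I\to W$ therefore has finite fibres, and $\dim I\le d$. It follows that $\rho\ge(q-1)N$, which proves the claim.

By induction, $A$, $B$ and $C$ almost everywhere have the dimensions given by $r_m$. If $\Psi$ is injective, the right side of (3) is $\dim A+d$. If $\Psi$ is surjective, then $d\ge(q-1)N$, so $\dim A=N$ by Lemma 3(b), and the right side of (3) is $qN$. In both cases it is at least $r_{m+1}(l,j)$. □

**Proof of Theorem 1:** Suppose that $r_{n-1}(k-1,j)=q^{n-1}$. Then $k\ge2$. By Lemmas 3(a) and 4, for almost every model on the complete DAG, $R_m(k-1,j)$ contains all functions on $Q^m$ for every $m<n$. By Lemma 2, a rival with the same tables has the same causal order. Lemma 1(a) now shows, by induction on $m$, that it has the same mechanisms.

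Suppose instead that $r_{n-1}(k-1,j)<q^{n-1}$. For any positive model, Lemma 4 provides a nonzero $h\perp R_{n-1}(k-1,j)$. Apply Lemma 1(b) to $g=h/p_{n-1}$. The resulting model has the same tables and a different joint distribution. □

**Proof of Theorem 2:** The graph $G^-$ has a unique causal order, and its first $n-1$ vertices form a complete DAG. So the positive half of the preceding proof applies unchanged.

Let $k<K_j(n)$. The space $R_{n-1}(k-1,j)$ does not depend on $\theta_1$, because manipulating $X_1$ only multiplies $\phi$ by a constant. Fix the other mechanisms and a nonzero $h$ orthogonal to this space. At most one choice of $\theta_1$ makes $g=h/p_{n-1}$ independent of $x_1$. Indeed, for any $y$ with $h(\cdot,y)\ne0$, constancy of $g(\cdot,y)$ fixes the ratios among the numbers $\theta_1(s)$.

So almost every model on $G^-$ is faithful and admits a perturbation, as in Lemma 1(b), that makes $\theta_n$ depend on $x_1$. Before the perturbation, the only conditional independence between two variables is that of $X_1$ and $X_n$ given all the others. The perturbation destroys it. If $\varepsilon$ is small, no new independence appears, since dependence is an open condition. The new model thus has no conditional independences. Hence its graph is complete and it is faithful. □

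## 6 Solving the Recursion

I use two known results about random walks. Neither requires a non-lattice distribution.

**(W1)** [Addario-Berry and Reed, 2009; Mallein, 2016, Theorem 1.1]. Consider a binary branching random walk whose steps are independent copies of a bounded, nonconstant variable $V$ with $2\mathbb Ee^V=1$ and $\mathbb E[Ve^V]=0$. Its maximum in generation $m$, plus $\frac32\ln m$, is bounded in probability.

**(W2)** [Mallein, 2016, (3.4)]. Let $Z$ be a centered random walk with bounded, nonconstant steps, and let $c\ge0$. There is a constant $C$ such that, for all $z,h\ge0$,

$$\Pr\big(Z_t\ge-z-c\ln(1+t)\text{ for all }t\le h\big)\le C(1+z)/\sqrt{h+1}.$$

**Proof of Theorem 3:** By Lemma 4, $u_m(l,j)$ does not depend on $j$ once $j\ge l$. Call this value $u_m(l)$. Then

$$u_{m+1}(l)=\min\Big\{1,\ \tfrac1qu_m(l)+\tfrac{2q-1}qu_m(l-1)\Big\}.\tag{4}$$

Put $c=3/(2\lambda)$. The definitions of $\alpha$ and $\lambda$ give

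$$\tfrac1q=(1-\alpha)e^{-\lambda\alpha},\qquad\tfrac{2q-1}q=\alpha e^{\lambda(1-\alpha)}.\tag{5}$$

*Upper bound.* Consider a binary branching random walk, started at zero, whose steps $\eta$ equal $0$ with probability $1/(2q)$ and $1$ otherwise. Let $M_m$ be its minimum in generation $m$. A union bound over the two children of the root shows, by induction and (4), that $\Pr(M_m\le l)\le u_m(l)$.

By (5), $V=\lambda(\alpha-\eta)$ satisfies (W1). So $u_m(l)\ge1/2$ for some $l=\alpha m+c\ln m+O(1)$. Lemma 3(c) gives $u_{m+1}(l+1)=1$, that is, $K(m+2)\le l+2$.

*Lower bound.* I adapt the curved-barrier argument of Roberts [2013] and Mallein [2016]. Let $S_i$ be the partial sums of independent Bernoulli variables of mean $\alpha$, and let $Z_i=S_i-\alpha i$. For $z>0$, define

$$f_i=c\ln\frac{m+1}{m+1-i}-z,\qquad l=\lfloor\alpha m+f_m\rfloor.$$

By (4) and (5), $Y_i=e^{\lambda Z_i}u_{m-i}(l-S_i)$ is a submartingale for $0\le i\le m$. Let $\tau$ be the first $i\le m$ with $Z_i\le f_i$. If there is no such $i$, then $S_m>l$ and $Y_m=0$. Optional stopping therefore gives

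$$u_m(l)\le\sum_{i=1}^m e^{\lambda f_i}\Pr(\tau=i).$$

On the event $\tau=i$, three things hold:

1. $Z_t>-z$ for all $t<i$.
2. $Z_{i-t}-Z_i>f_{i-t}-f_i\ge-c\ln(1+t)$ for $1\le t\le i$.
3. $f_i-1-c\ln2\le Z_i\le f_i$.

Apply (W2) to the first $\lfloor i/3\rfloor$ steps, using 1. Apply it to the last $\lfloor i/3\rfloor$ steps, reversed and negated, using 2. Given these steps, 3 confines the binomial sum of the middle steps to an interval of bounded length, an event of probability $O(i^{-1/2})$. Thus $\Pr(\tau=i)\le C(1+z)i^{-3/2}$, and

$$u_m(l)\le C(1+z)e^{-\lambda z}\sum_{i=1}^m\Big(\frac{m+1}{i(m+1-i)}\Big)^{3/2}\le C'(1+z)e^{-\lambda z},$$

where the constants depend only on $q$. For a large fixed $z$, this is less than one for every $m$. Hence $K(m+1)>l+1$. □

**Lemma 5.**

*(a) For $m\ge1$ and $l,j\ge0$, $r_m(l,j)\le(m+1)^2\max e^{mF(\pi)}$, where the maximum is over $\pi$ with $\pi_1+\pi_2\le l/m$ and $\pi_2\le j/m$.*

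*(b) For each $\pi$, each $\varepsilon>0$ and all large $m$,*

$$u_m\big(\lfloor(\pi_1+\pi_2+\varepsilon)m\rfloor,\lfloor(\pi_2+\varepsilon)m\rfloor\big)\ge2^{-\varepsilon m}\min\{1,e^{m(F(\pi)-\ln q)}\}.$$

*(c) If $l/m\to\sigma\in(0,\alpha)$, then $r_m(l,l)=e^{m\Phi(\sigma)+o(m)}$.*

**Proof:** (a) Dropping the minimum in (1) bounds $r_m(l,j)$ by the sum of $\binom m{m_0,m_1,m_2}(q-1)^{m_1}q^{m_2}$ over $m_1+m_2\le l$ and $m_2\le j$. Each term is at most $e^{mF(m_0/m,\,m_1/m,\,m_2/m)}$.

(b) Put $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(1,1)$ and $(w_0,w_1,w_2)=(\frac1q,\frac{q-1}q,1)$. Let $\xi_1,\xi_2,\dots$ be independent with law $\pi$, and let $L_i=\prod_{t\le i}w_{\xi_t}/\pi_{\xi_t}$, with $L_0=1$. By (2),

$$u_{m+1}(y)\ge\min\{1,\mathbb E[L_1u_m(y-e_{\xi_1})]\}.$$

Since $\min\{1,\mathbb EY\}\ge\mathbb E\min\{1,Y\}$, induction gives

$$u_m(y)\ge\mathbb E\Big[\mathbf 1[e_{\xi_1}+\dots+e_{\xi_m}\le y]\ \min_{0\le i\le m}L_i\Big],$$

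where vectors are compared coordinatewise. The increments of $\ln L_i$ have mean $F(\pi)-\ln q$, so the strong law of large numbers gives the claim.

(c) The maximum of $F$ subject to $\pi_1+\pi_2=\sigma$ is $\Phi(\sigma)$, attained at $\pi_2=q\sigma/(2q-1)$. Use (a) for the upper bound. For the lower bound, apply (b) to the maximizer for $\sigma-2\varepsilon$, and let $\varepsilon\to0$. □

**Proof of Theorem 4:** Suppose that $K_j(n)/n\to\sigma$ along a subsequence. Lemma 5(a) and compactness give a vector $\pi$ with $F(\pi)\ge\ln q$, $\pi_2\le\beta$ and $\pi_1+\pi_2\le\sigma$. So $\sigma\ge\kappa(\beta)$.

For the reverse inequality, first let $\beta>0$. Choose $0<\beta'<\beta$, a vector $\pi$ attaining $\kappa(\beta')$, and a small $\varepsilon>0$. Apply Lemma 5(b) with $m=n-1-\lceil\varepsilon n\rceil$, and then apply Lemma 3(c) $\lceil\varepsilon n\rceil$ times. For large $n$, this gives $u_{n-1}(l,j')=1$ with

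$$l\le(\kappa(\beta')+2\varepsilon)n+1,\qquad j'\le(\beta'+2\varepsilon)n+1\le j.$$

Since $F$ is concave, $\kappa$ is convex, and so it is continuous on $(0,\infty)$. Let $\varepsilon\to0$ and $\beta'\to\beta$.

Finally, let $\beta=0$. When $\pi_2=0$, we have $F(\pi)\le\ln q$, with equality only at $\pi_1=1-1/q$. So $\kappa(0)=1-1/q$. By (2), $u_m(\cdot,0)$ is the distribution function of a binomial variable with parameters $m$ and $1-1/q$. A binomial median is at most the ceiling of the mean, so $u_{n-2}(l,0)\ge1/2$ for $l=\lceil(1-1/q)(n-2)\rceil$. Lemma 3(c) gives $u_{n-1}(l+1,1)=1$. Hence $K_j(n)\le K_1(n)\le l+2$. □

## 7 Incomplete Graphs

### 7.1 Decomposition into Cliques

Let $D$ be a DAG and $\mathcal S$ a set of its vertices. For a model in $\Theta(D)$ with joint distribution $p$, consider the map

$$g\longmapsto\big(\langle pg,\phi_{\mathcal T,\mathcal E,a}\rangle\big)_{|\mathcal T|\le l}$$

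on functions $g$ of $x_{\mathcal S}$. Let $\ell(D,\mathcal S)$ be the least $l$ for which some model makes this map injective. Almost every model on $D$ then does so.

**Lemma 6.**

*(a) $\ell(D,\mathcal S)$ is nondecreasing in $\mathcal S$ and is at most $|\mathcal S|$.*

*(b) If the sets $\mathcal A_i$ partition the vertices, then $\ell(D,\mathcal S)\le\sum_i\ell(D[\mathcal A_i],\mathcal S\cap\mathcal A_i)$.*

*(c) If $D$ is complete with $b$ vertices, then $\ell(D,\mathcal S)\le K(b+1)-1$.*

*(d) If $D$ is complete with $b+1$ vertices and $r_b(l,l)\ge q^{|\mathcal S|}$, then $\ell(D,\mathcal S)\le l+1$.*

**Proof:** Monotonicity is clear, and the bound in (a) follows by taking $\mathcal T=\mathcal S$ and $\mathcal E=\emptyset$. For (b), choose a suitable model on each part and let the parts be independent. This gives a point of $\Theta(D)$. Products of functions $\phi$ for the parts are functions $\phi$ for the whole, and a tensor product of injective maps is injective. Part (c) follows from Lemma 4.

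For (d), let $V$ be the space of functions on $Q^b$ that depend only on the coordinates in $\mathcal S\cap[b]$. For $t:Q^b\to(0,1)$, put

$$\mathcal K(t)=\{g\in V:\ p_b\,t\,g\perp R_b(l,l)\}.$$

I claim that $\mathcal K(t)=0$ for almost every choice of $t$ and of the first $b$ mechanisms. If not, this rank condition fails almost everywhere. Relabelling values preserves $V$ and acts transitively on $Q^b$. So, as in Step 1 of Lemma 4, $\mathcal K(t)$ almost everywhere contains a nowhere-zero function $g$, which we scale to have $g(0,\dots,0)=1$.

Fix typical mechanisms. Almost every $t$ then has the form $h/(p_bg)$ with $h\perp R_b(l,l)$ and $g$ as above. But the functions of this form make up a semialgebraic set of dimension at most

$$\big(q^b-r_b(l,l)\big)+\big(q^{|\mathcal S|}-1\big)<q^b.$$

This contradiction proves the claim.

Hence, for almost every model, $\mathcal K(\theta_{b+1}(s\mid\cdot))=0$ for all $s\in Q$. Suppose that $g$ is a function of $x_{\mathcal S}$ with $p_{b+1}g\perp R_{b+1}(l+1,l+1)$. Testing against $\phi\cdot\mathbf 1[x_{b+1}=s]$, for $\phi\in R_b(l,l)$, shows that $g(\cdot,s)\in\mathcal K(\theta_{b+1}(s\mid\cdot))$. So $g=0$. □

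**Proof of Theorem 5:** By Theorem 3, $K(b+1)-1\le\alpha b+C'\ln(1+b)$ for all $b\ge1$. Every vertex set $\mathcal A$ can be partitioned into at most $t$ cliques. Lemma 6(b), Lemma 6(c) and concavity give

$$\ell(G[\mathcal A],\mathcal A)\le\alpha n+C't\ln(1+n/t).$$

Choose $C$ so large that the right side is at most $k-1$ and $k\ge2$. Then, for almost every model on $G$, every causal order of $G$ and every $m<n$, the space $R_m(k-1,k)$ contains all functions on $Q^m$. By Lemma 2, any rival with the same tables has one of these causal orders. Apply Lemma 1(a) inductively along that order. □

### 7.2 Random DAGs

The layer decomposition used next is standard [see Kuipers and Moffa, 2015]. The first layer of a DAG consists of its sources, the second consists of the sources left when these are deleted, and so on. Number the vertices $1,\dots,n$ layer by layer, breaking ties by label.

**Lemma 7.** *With probability tending to one, a uniformly random labelled DAG has the following properties, with uniform error terms.*

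*(a) In each interval $J$ of vertices, every vertex has $|J|/2+o(n)$ neighbors, and every two vertices have $|J|/4+o(n)$ common neighbors.*

*(b) For fixed $b$ and $\varepsilon>0$, any $b$ disjoint sets of at least $\varepsilon n$ vertices contain a clique with one vertex in each set.*

*(c) For $u<v$, there are at least $(v-u)/2-o(n)$ internally disjoint directed paths from $u$ to $v$.*

**Proof:** Let $s=\lceil n^{2/3}\rceil$. At most $n!\,2^n2^{\binom n2-\binom s2}$ DAGs have $s$ pairwise nonadjacent vertices, while there are at least $2^{\binom n2}$ DAGs. So, with probability tending to one, every layer has fewer than $s$ vertices.

Condition on such layers. The only constraints are that edges go to later layers, and that each vertex outside the first layer has a parent in the preceding layer. Pairs more than $2s$ apart are therefore adjacent independently with probability $1/2$. Hoeffding's inequality and a union bound give (a).

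For fixed $\delta>0$, the same tools show that all pairs of disjoint sets of size at least $\delta n$ have edge density at least $1/3$, except with probability $4^ne^{-\Omega(n^2)}$. Take $\delta<\varepsilon/b$. Given the sets in (b), fewer than $\delta n$ vertices of the first set are adjacent to less than a third of any specified other set. So some vertex of the first set is adjacent to at least a third of each of the others. Pass to its neighborhoods and use induction on $b$. This proves (b).

For (c), the common neighbors between $u$ and $v$ give $(v-u)/4-o(n)$ paths of length two. Cut the interval between $u$ and $v$ into a fixed number $t$ of nearly equal consecutive pieces. By (a), each piece contains $(v-u)/(4t)+o(n)$ children of $u$ that are not parents of $v$. Up to $o(n)$, it contains equally many parents of $v$ that are not children of $u$. By (b), a maximal matching from vertices of the first kind in one piece to vertices of the second kind in the next misses only $o(n)$ of them. This gives $(1-1/t)(v-u)/4-o(n)$ further disjoint paths, and $t$ is arbitrary. □

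**Proof of Theorem 6:** Let $G$ satisfy Lemma 7. For each vertex $v$, put

$$\mathcal S_v=\mathrm{pa}_G(v)\cup\{u:\ u\le v-2\gamma n\}.$$

**Case 1: Sufficiency for $\sigma>\alpha$.** For each fixed $b$, Lemma 7(b) lets us partition $G$ greedily into cliques of size $b$ and $o(n)$ singletons. Apply Theorem 5, with $b$ so large that $\alpha+C\ln(1+b)/b<\sigma$.

**Case 2: Sufficiency for $\sigma>\gamma$.** Consider a model on $G$ and a $k$-faithful rival with the same tables. I first show that the rival's parents of $v$ lie in $\mathcal S_v$.

Let $u\notin\mathcal S_v\cup\{v\}$. Let $\mathcal E$ consist of $u$ and those parents of $v$ in $G$ that come after $u$, and let $\mathcal U=\mathcal E\cup\{v\}$. By Lemma 7(a), $|\mathcal U|\le\gamma n+o(n)\le k$. In $G\|\mathcal E$, the vertex $u$ has no parents. Nor is it an ancestor of $v$, since a directed path from $u$ to $v$ would have to enter another member of $\mathcal E$. So $X_u$ and $X_v$ are independent in this experiment, under every independent randomization. Being $k$-faithful, the rival has no edge $u\to v$. In particular, it has causal order $1,\dots,n$.

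By Lemma 1(a) and induction, it now suffices to prove that $\ell(G_m,\mathcal S_v)\le k-1$, where $m=v-1$ and $G_m$ is the subgraph on $[m]$. If $m<2\gamma n$, then $|\mathcal S_v|\le\gamma n+o(n)$, and Lemma 6(a) applies. Otherwise,

$$|\mathcal S_v|=m-\gamma n+o(n)\le(1-\gamma)m+o(n).$$

Choose $\sigma'$ with $\gamma<\sigma'<\min\{\sigma,\alpha\}$. For a large constant $b$, put $l=\lfloor\sigma'b\rfloor$ and $d=\lceil(1-\gamma)(b+1)\rceil+1$. Since $\Phi(\sigma')>(1-\gamma)\ln q$, Lemma 5(c) lets us choose $b$ so that

$$r_b(l,l)\ge q^d,\qquad d\le b,\qquad\frac{l+1}{b+1}<\sigma.$$

For large $n$, we can enlarge $\mathcal S_v$ to a set $\mathcal S\subseteq[m]$ of size $\lfloor md/(b+1)\rfloor$. Repeatedly remove from $G_m$ a clique with $d$ vertices inside $\mathcal S$ and $b+1-d$ outside. The two kinds of vertex are used up in proportion, so by Lemma 7(b) the process continues until only $o(n)$ vertices remain. Parts (a), (b) and (d) of Lemma 6 give

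$$\ell(G_m,\mathcal S_v)\le\frac m{b+1}(l+1)+o(n)\le k-1.$$

**Case 3: Necessity.** For part 1, let $\sigma<\alpha$ and $\mathcal S=[n-1]$. For part 2, let $\sigma<\gamma$ and $\mathcal S=\mathcal S_n$, so that $|\mathcal S|=(1-\gamma)n+o(n)$. In either case, Lemmas 4 and 5(c) show that every positive model with graph $G$ satisfies

$$\dim R_{n-1}(k-1,k)\le e^{n\Phi(\sigma)+o(n)}=o\big(q^{|\mathcal S|}\big).$$

So the functions $g$ of $x_{\mathcal S}$ with $p_{n-1}g\perp R_{n-1}(k-1,k)$ form a space of dimension greater than $q^{|\mathcal S|-1}$. Those that ignore a given coordinate form a proper subspace of it. Hence some such $g$ depends on every coordinate in $\mathcal S$.

Apply Lemma 1(b) to this $g$. For all but finitely many small $\varepsilon$, the new model's graph $H$ is obtained from $G$ by making every member of $\mathcal S$ a parent of $n$. By Lemma 7(a), this adds $(1/2+o(1))n$ edges in part 1 and $(1/2-\gamma+o(1))n$ edges in part 2.

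It remains to check $k$-faithfulness in part 2. Each new edge $u\to n$ has $n-u\ge2\gamma n$. By Lemma 7(c), $G$ contains at least $\gamma n-o(n)\ge k$ internally disjoint directed paths from $u$ to $n$. Adding the edges one at a time, the Path Lemma gives $G\equiv_{k,k}H$. In every $k,k$-experiment, the two models therefore have the same tables, and their graphs have the same d-separations among the measured variables. Since the original model is $k$-faithful, so is the new one. □
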